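# The large-sample limit of the rollout-averaged semidefinite program for model-free stochastic linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the model-free semidefinite program (SDP) of Guo, Jiang and Zhang (2025) computes when the number $N$ and the length $K$ of the rollouts both grow, with $K/N\to\gamma$. The state weight is positive definite, and the data-collection loop is stable in a moment of order greater than four. For an asymptotically stationary experiment with a persistently exciting common probing input, and for $\gamma$ below the number of independent noise directions, the optimal points converge to the optimal set of an explicit deterministic program. Its Bellman inequality is that of a risk-seeking controller for the plant without multiplicative noise. Scaling down the additive and exploration noises does not change this limit. We deduce a necessary and sufficient condition for consistency when $A\neq0$. It requires $K/N\to0$, and it requires the multiplicative noise to vanish along the optimal closed loop. For stable scalar plants under open-loop probing, the limit is found in closed form and has a phase transition. Between an explicit critical ratio and $\gamma=1$, the learned value is independent of the plant, and the gain extracted with a small positive margin tends to zero.

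## 1 Introduction

The linear quadratic regulation (LQR) problem can be written as an SDP in the parameters of the Q-function. For noise-free systems, a congruence with the data matrix removes the model from this SDP (Farjadnasab & Babazadeh, 2022). Guo, Jiang and Zhang (2025) extended the construction to systems with multiplicative and additive noises. They average a $K\times K$ linear matrix inequality (LMI) over $N$ rollouts of length $K$, and they state an error bound of order $1/\sqrt{NK}$.

Direct designs can be fragile. Zeng, Bako and Ozay (2025) proved that a related single-trajectory SDP returns the zero gain under arbitrarily small noise. Sasfi, Padoan, Markovsky and Dörfler (2026) showed that regularized data-enabled predictive control treats uncertainty optimistically. Neither result covers an LMI averaged over many rollouts, where one might expect the noise to cancel. In that LMI, however, $N$ is the sample size and $K$ is the dimension. This leads to the question studied here: which controller is learned at a given ratio $K/N$?

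The main contributions are as follows.

1) For asymptotically stationary experiments, and below a natural bound on $K/N$, the limit of the SDP is identified in every state and input dimension (Theorem 1). With a probing input, the limit is governed by the risk-seeking Riccati inequality of linear-exponential-quadratic-Gaussian (LEQG) control. Under a spectral condition and for small $\gamma$, it solves the LEQG Riccati equation exactly (Theorem 2).

2) Consistency is characterized for probed experiments with $A\neq0$ (Theorem 3). The necessary conditions do not need stationarity. They show that the parameter convergence asserted by Guo et al. (2025) fails in general.

3) For stable scalar plants under open-loop probing, the whole passage from the noise-free Riccati solution to total collapse is computed (Theorem 4). The zero gain appears at an explicit ratio $\gamma_c<1$, although the number of rollouts tends to infinity.

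The main tool is a deterministic equivalent for the smallest eigenvalue of the sampled LMI (Proposition 1).

*Notations:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. $\oplus$ is the direct sum. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$. Positive constants $c,C$ do not depend on $N,K$ and may change from line to line. All limits are taken as $N,K\to\infty$. An event holds *with high probability* if its probability tends to one.

## 2 Problem formulation and preliminaries

Consider the system
$$x_{k+1}=\Theta z_k+\xi_k,\qquad \xi_k=\Theta_1z_kv_k+w_k,\tag{1}$$
where $z_k=\operatorname{col}(x_k,u_k)\in\mathbb R^{n+m}$, $\Theta=[A\ B]$, $\Theta_1=[A_1\ B_1]$, and $v_k$ is scalar with variance $\sigma$. The cost is $\sum_k\alpha^k\mathbb E z_k^\top Wz_k$, with $\alpha\in(0,1)$ and $W=Q\oplus R\succ0$. The optimal value matrix $P^*$ is the unique positive semidefinite solution of
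$$x^\top Px=\min_u z^\top\big(W+\alpha\Theta^\top P\Theta+\alpha\sigma\Theta_1^\top P\Theta_1\big)z .\tag{2}$$

Data are collected in $N$ independent rollouts with input
$$u_k=L_bx_k+\bar u_k+d_k.$$
Here $L_b$ is a fixed gain, possibly zero, and $d_k$ is exploration noise. The deterministic sequence $\bar u_k$ is common to all rollouts and may depend on $K$. Put $A_b=A+BL_b$.

**Assumption 1.** For some $r>2$:

(i) $x_0$, $\{d_k\}$, $\{v_k\}$ and $\{w_k\}$ are mutually independent, have fixed laws, and have finite moments of order $2r$. Each sequence is i.i.d. with mean zero. The covariances are $\Sigma_d\succeq0$, $\sigma\ge0$ and $\Sigma\succ0$, respectively.

(ii) $\mathbb E\|A_b+v_0(A_1+B_1L_b)\|_*^{2r}<1$ for some induced norm $\|\cdot\|_*$.

(iii) $\bar u_k$ is bounded uniformly in $k$ and $K$.

Let $p=2n+m$. Let $S\in\mathbb R^{p\times K}$ have columns $\operatorname{col}(z_k,x_{k+1})$, $0\le k<K$, and let $S_1,\dots,S_N$ be its $N$ samples. Define
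$$G_N(J)=\frac1N\sum_{i=1}^NS_i^\top JS_i,\qquad J(F,P)=(W-F)\oplus\alpha P .$$

**Problem 1 (Model-free SDP).** Fix $0\le\delta<\lambda_{\min}(R)$. Over symmetric $F$ and $P$,
$$\text{maximize }\operatorname{Tr}P\quad\text{subject to}\quad F\succeq P\oplus0,\quad F_{22}\succeq\delta I,\quad G_N(J(F,P))\succeq0 .$$

For $\delta=0$ this has the same optimal points as Problem 5 of Guo et al. (2025). Their LMI has the Schur complement of $F_{22}$ in place of $P$, and both problems force the two to agree at the optimum.

We write $(\hat F,\hat P)$ for an optimal point. When $\delta=0$, replacing $F$ by $P\oplus0$ preserves feasibility, so some optimal point has $F_{22}=0$. A margin $\delta>0$ makes the gain $\hat L=-\hat F_{22}^{-1}\hat F_{12}^\top$ well defined.

Put $\Pi=[-\Theta\ \ I]$, $\bar S=\mathbb ES$ and $\tilde S=S-\bar S$. Let $\bar Z$ be the first $n+m$ rows of $\bar S$, so that $\bar S=\operatorname{col}(\bar Z,\Theta\bar Z)$. The experiment is called **probed** if $\lambda_{\min}(\bar Z\bar Z^\top)\to\infty$. Define also
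$$\Lambda(H)=\mathbb ES^\top HS,\quad\tilde\Lambda(H)=\mathbb E\tilde S^\top H\tilde S,\quad\Gamma=\Lambda(I),\quad\mathcal T(X)=\tfrac1N\mathbb ESXS^\top .$$

**Definition 1.** A matrix $T\succeq0$ is *regular* for a symmetric $J$ if $I+T^{1/2}JT^{1/2}\succ0$. In that case $J_T=J(I+TJ)^{-1}$.

**Lemma 1.** Let $T=\Upsilon\Upsilon^\top$. Then $T$ is regular if and only if $I+\Upsilon^\top J\Upsilon\succ0$, and in that case
$$s^\top J_Ts=\min_e\big\{(s+\Upsilon e)^\top J(s+\Upsilon e)+|e|^2\big\},\qquad(I+\Upsilon^\top J\Upsilon)^{-1}=I-\Upsilon^\top J_T\Upsilon .$$
The matrix $J_T$ is nondecreasing in $J$. If $0\preceq T'\preceq T$, then $T'$ is regular and $J_T\preceq J_{T'}\preceq J$.

*Proof.* The identities follow by completing the square and from the Woodbury formula. For the last claim, a factor of $T'$ is obtained by multiplying $\Upsilon$ on the right by a contraction. ∎

For $\Omega\succeq0$, consider the inequality
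$$z^\top Fz\le z^\top Wz+\alpha(\Theta z+\Omega^{1/2}e)^\top P(\Theta z+\Omega^{1/2}e)+|e|^2\quad\text{for all }z,e,\tag{3}$$
and let $P(\Omega)\succ0$ solve
$$P=Q+A^\top\big((\alpha P)^{-1}+BR^{-1}B^\top+\Omega\big)^{-1}A .\tag{4}$$
Thus $P(\Omega)$ is the value of a deterministic discounted LQR problem with an extra cooperative input $e$. For $\Omega=\tau\Sigma$, (4) is the risk-seeking LEQG Riccati equation with parameter $\tau$ (Jacobson, 1973; Hansen & Sargent, 1995). Let $P^0=P(0)$, and let $L^0$ be the corresponding gain. This is the LQR solution that ignores the multiplicative noise.

**Lemma 2.**

(i) Let $T$ be regular for $J=J(F,P)$. Then $J_T\succeq0$ on $\ker\Pi$ if and only if (3) holds with $\Omega=\Pi T\Pi^\top$.

(ii) If $F\succeq P\oplus0$ and (3) holds, then $P\preceq P(\Omega)\preceq P^0$. If also $F_{22}\succeq\delta I\succ0$, then $L=-F_{22}^{-1}F_{12}^\top$ satisfies
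$$P^0-P\succeq\delta(L-L^0)^\top(L-L^0).$$

(iii) If $\Omega\succ0$ and $A\ne0$, then $P(\Omega)\neq P^0$.

(iv) $P^*\succeq P^0$, with equality if and only if $\sigma(A_1+B_1L^0)=0$.

*Proof.* (i) For fixed $e$, as $s$ ranges over $\ker\Pi$, the vector $s+\Upsilon e$ ranges over all vectors $\operatorname{col}(z,\Theta z+\Pi\Upsilon e)$. Apply Lemma 1, noting that $\Pi\Upsilon$ is a factor of $\Omega$.

(ii) Sum (3), with weights $\alpha^k$, along the optimal trajectory for $P(\Omega)$. On that trajectory $\alpha^{k/2}x_k\to0$, so $P\preceq P(\Omega)$. The choice $e=0$ gives $P(\Omega)\preceq P^0$. For the last claim, sum along $u=L^0x$, $e=0$, and use $z^\top Fz\ge x^\top Px+\delta|u-Lx|^2$.

(iii) This is immediate from (4).

(iv) The term with $\sigma$ in (2) is nonnegative, so value iteration gives $P^*\succeq P^0$. The matrix $P^0$ solves (2) exactly when this term vanishes at the unique minimizer $u=L^0x$. ∎

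**Lemma 3.** Under Assumption 1, $\Gamma\succeq cI$ and $\|\tilde\Lambda(I)\|\le C$. Moreover, $S^\circ=S\Gamma^{-1/2}$ satisfies, for every deterministic symmetric $X$,
$$\big\|S^\circ XS^{\circ\top}-\mathbb ES^\circ XS^{\circ\top}\big\|_{L^r}\le C\|X\|_F .\tag{5}$$

*Proof.* The vectors $\zeta_{-1}=x_0-\mathbb Ex_0$ and $\zeta_k=\operatorname{col}(d_k,\xi_k)$ are martingale differences. By Assumption 1 they are bounded in $L^{2r}$. Resampling the randomness at time $k-l$ changes $\zeta_k$ by at most $C\rho^l$ in $L^{2r}$, for some $\rho<1$.

By Jensen's inequality $A_b$ is Schur stable. Hence each row of $\tilde S$ is the image of $(\zeta_k)$ under a linear map of norm at most $C$. Burkholder's inequality gives
$$\Big\|\sum_kD_k\Big\|_{L^s}^2\le C_s\sum_k\|D_k\|_{L^s}^2$$
for martingale differences $D_k$ and $s\ge2$. Therefore $\|\tilde Sy\|_{L^{2r}}\le C|y|$. Also $\Pi Sy=\sum_ky_k\xi_k$ has second moment at least $|y|^2\operatorname{Tr}\Sigma$. This proves the first two claims.

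Each entry of $\tilde SX\tilde S^\top$ has the form $\sum_{j,k}\zeta_j^\top M_{jk}\zeta_k$, with $M$ symmetric and $\|M\|_F\le C\|X\|_F$. Its off-diagonal part is the martingale $2\sum_k\zeta_k^\top\sum_{j<k}M_{kj}\zeta_j$. Hölder's inequality and two applications of Burkholder's inequality bound it by $C\|M\|_F$ in $L^r$.

For the diagonal part we use projections as in Wu (2005). Expand each centered term as $\sum_{l\ge0}(\mathbb E_{k-l}-\mathbb E_{k-l-1})\zeta_k^\top M_{kk}\zeta_k$. By resampling, the $l$-th piece has $L^r$ norm at most $C\rho^l\|M_{kk}\|$. Apply Burkholder's inequality in $k$, and then sum over $l$.

Finally, $\|\bar S\Gamma^{-1/2}\|\le1$. So the terms of (5) that are linear in $\tilde S$ are at most $C\|X\|$ in $L^r$. ∎

## 3 A deterministic equivalent of the sampled constraint

Let $\hat\lambda_N(J)=\lambda_{\min}(\Gamma^{-1/2}G_N(J)\Gamma^{-1/2})$. Call a pair $(\lambda,T)$ *admissible* if $T$ is regular for $J$ and
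$$D:=\Lambda(J_T-\lambda I)\succ0,\qquad\mathcal T(D^{-1})\preceq T .$$
Let $\lambda_N(J)$ be the supremum of the admissible $\lambda$.

**Proposition 1.** Suppose that Assumption 1 holds and $K/N$ is bounded. For every fixed symmetric $J$, the sequence $\lambda_N(J)$ is bounded and $\hat\lambda_N(J)-\lambda_N(J)\to0$ in probability.

*Proof.* By scaling, and by replacing $S$ with $S^\circ$, assume that $\|J\|\le1$ and $\Gamma=I$. Then (5) gives
$$\|\operatorname{Tr}SXS^\top\|_{L^r}\le C\operatorname{Tr}X\qquad(X\succeq0).\tag{6}$$
Also $\|\mathcal T(X)\|$ is at most $1/N$ times the trace norm of $X$. Every admissible $\lambda$ is below $1$, and $(-C,I/2)$ is admissible for large $C$. Hence $\lambda_N(J)$ is bounded. Fix $\varepsilon\in(0,1)$. Constants below may depend on $\varepsilon$.

**Step 1: Creating a margin.** Let $(\lambda,T)$ be admissible with $\lambda\ge\lambda_N(J)-\varepsilon$. Put $T_1=\mathcal T((D+\varepsilon I)^{-1})$. Since $D\preceq CI$, we have $T_1\preceq(1-c)T$ and $\|T_1\|\le C$. Thus $I+T_1^{1/2}JT_1^{1/2}\succeq cI$, so $T_1$ lies in a fixed compact set of regular matrices. Since $J_{T_1}\succeq J_T$,
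$$D_1:=\Lambda(J_{T_1})-(\lambda-\varepsilon)I\succeq\varepsilon I,\qquad\mathcal T(D_1^{-1})\preceq T_1 .\tag{7}$$
By compactness there is $\eta>0$, independent of $N$, such that $T^+=T_1+2\eta I$ is regular and $H:=J_{T^+}$ satisfies $H\succeq J_{T_1}-\varepsilon I$ and $\|H\|\le C$.

**Step 2: A majorant of the resolvent.** Put $\Xi=\Lambda(H)-\varepsilon I$ and $V_0=D_1^{-1}$. Define
$$U_t=(V_t^{-1}-\Xi/N)^{-1},\qquad V_{t+1}=U_t-U_tS_{t+1}^\top HS_{t+1}U_t/N .$$
Call step $t+1$ *good* if $T':=S_{t+1}U_tS_{t+1}^\top/N\preceq T^+$, and *bad* otherwise. On a good step with $U_t\succ0$, Lemma 1 gives
$$0\prec(U_t^{-1}+S_{t+1}^\top JS_{t+1}/N)^{-1}=U_t-U_tS_{t+1}^\top J_{T'}S_{t+1}U_t/N\preceq V_{t+1}.$$
If all $N$ steps are good and all $U_t\succ0$, summing the inverses gives
$$0\prec V_N^{-1}\preceq D_1+G_N(J)-\Xi\preceq G_N(J)-(\lambda-3\varepsilon)I .\tag{8}$$

Let $q\in(1,2)$ and a large constant $M$ be chosen below. Let $\vartheta$ be the first time $t\le N$ at which one of the following occurs, with $\vartheta=\infty$ if none does:

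- (a) step $t$ is bad;
- (b) $\operatorname{Tr}V_t^q>MN$;
- (c) $\mathcal T(V_t)\not\preceq T_1+(\eta/2)I$.

For $t<\vartheta$ we have $\|V_t\|_F\le(MN)^{1/q}=o(N)$. Hence $(1-o(1))V_t\preceq U_t\preceq(1+o(1))V_t$ and $\mathcal T(U_t)\preceq T_1+\eta I$. Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the first $t$ rollouts. By (5),
$$\mathbb P_t(\text{bad})\le C(\|U_t\|_F/N)^r=o(1)\operatorname{Tr}U_t^2/N^2=o(1).\tag{9}$$
Also $V_t\succeq U_t-U_t\Xi U_t/N$. This inequality, and the convexity of trace powers, give
$$\mathbb E_tV_{t+1}\preceq V_t,\qquad\operatorname{Tr}U_t^s\le\operatorname{Tr}V_t^s+\tfrac sN\operatorname{Tr}(U_t^{s+1}\Xi)\quad(s\ge1).\tag{10}$$

**Step 3: The lower bound.** Let $t<\vartheta$. Write $U=U_t$, $S=S_{t+1}$, $m_s=\operatorname{Tr}U^s/N$ and $\Delta=-U^{1/2}S^\top HSU^{1/2}/N$.

On a good step $I+\Delta\succ0$. The Lieb–Thirring inequality states that $\operatorname{Tr}(U^{1/2}YU^{1/2})^q\le\operatorname{Tr}U^qY^q$ for $U,Y\succeq0$ and $q\ge1$ (Araki, 1990). Combine it with $(1+x)^q\le1+qx+(q-1)x^2$ for $x\ge-1$. On a good step this yields
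$$\operatorname{Tr}V_{t+1}^q\le\operatorname{Tr}U^q+q\operatorname{Tr}U^q\Delta+C(q-1)\operatorname{Tr}(SU^{q+1}S^\top)/N,$$
where $C$ does not depend on $q$ or $M$. By (6), (9) and the Cauchy–Schwarz inequality, the bad event contributes only $o(1)m_{q+1}$ to $\mathbb E_t\operatorname{Tr}U^q\Delta$. With (10),
$$\mathbb E_t\big[\mathbf 1_{\rm good}\operatorname{Tr}V_{t+1}^q\big]\le\operatorname{Tr}V_t^q-\big(q\varepsilon-C(q-1)-o(1)\big)m_{q+1}.$$
Fix $q>1$ with $C(q-1)\le\varepsilon/2$. Then $\operatorname{Tr}V_{t\wedge\vartheta}^q$, set to zero from a bad step onward, is a nonnegative supermartingale. So stopping through (b) at a good step has probability at most $C/M$.

Next, $\|US^\top HSU\|_F\le C\operatorname{Tr}SU^2S^\top$. By (6) and (10),
$$\mathbb E_t\operatorname{Tr}V_{t+1}^2\le\operatorname{Tr}V_t^2-2\varepsilon m_3+Cm_2^2 .$$
Hölder's inequality gives $m_2^2\le m_q^{2/(3-q)}m_3^{2(2-q)/(3-q)}$. The last exponent is less than one, and $m_q\le2M$. Hence the drift is at most a constant $C_M$, and
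$$\sum_{t<N}\mathbb E\big[\mathbf 1_{t<\vartheta}\operatorname{Tr}U_t^2\big]\le C_MN^2 .\tag{11}$$
By (9) and (11), stopping through (a) has probability $o(1)$.

Finally, (7) and (10) show that $\mathcal T(V_{t\wedge\vartheta})$ is bounded above by $T_1$ plus a centered matrix martingale. By (6) and (11), the total variance of this martingale is at most
$$C\sum_t\mathbb E\big[\mathbf 1_{t<\vartheta}(\operatorname{Tr}U_t^2)^2\big]/N^4=o(1).$$
By Doob's inequality, stopping through (c) has probability $o(1)$. Since $M$ is arbitrary, (8) shows that $\hat\lambda_N(J)\ge\lambda_N(J)-4\varepsilon$ with high probability.

**Step 4: An event that survives the removal of a rollout.** Now put $\lambda=\lambda_N(J)+\varepsilon$ and
$$X_t=\tfrac1N\sum_{i\le t}S_i^\top JS_i-\lambda I.$$
Suppose, for a contradiction, that $\mathbb P(X_N\succeq\varepsilon I)\ge c$ along a subsequence. On this event $\mathcal T(X_N^{-1})$ is bounded. For a deterministic $T\succeq0$ and $j\le N^{1/4}+1$, define
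$$\mathcal E_j=\Big\{X_{N-j}\succeq\big(\varepsilon-\tfrac j{\sqrt N}\big)I,\ \ \|\mathcal T(X_{N-j}^{-1})-T\|\le\tfrac1{\log N}+\tfrac j{\sqrt N}\Big\}.$$
A covering argument provides a bounded $T$ with $\mathbb P(\mathcal E_0)\ge(\log N)^{-C}$.

A unit bottom eigenvector $y$ of $X_{t-1}$ is independent of $S_t$, and
$$\lambda_{\min}(X_t)\le\lambda_{\min}(X_{t-1})+|S_ty|^2/N.$$
By (6), $\mathbb P(|S_ty|^2>\sqrt N)\le CN^{-r/2}$. When $X_t,X_{t-1}\succeq\varepsilon I/2$, their inverses differ by a bounded matrix of rank at most $p$, so their images under $\mathcal T$ differ by $O(1/N)$. Consequently
$$\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le CN^{-r/2}.$$
Every $\mathcal E_j$ therefore has probability at least $(\log N)^{-C}$. By the pigeonhole principle, some $j\le N^{1/4}$ has $\mathbb P(\mathcal E_j\triangle\mathcal E_{j+1})\le CN^{-1/4}$.

**Step 5: The upper bound.** For this $j$, put $t=N-j$, $\mathcal E=\mathcal E_j$ and $\mathcal E'=\mathcal E_{j+1}$. Write $S=S_t$, $V=X_t^{-1}$, $U=X_{t-1}^{-1}$ and $T'=SUS^\top/N$. Let
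$$\mathcal G=\mathcal E\cap\mathcal E'\cap\{\|T'-T\|\le3/\log N,\ \|S\|_F^2\le K+N\}.$$
The matrix $S$ is independent of $(U,\mathcal E')$. So (5) gives $\mathbb P(\mathcal E\setminus\mathcal G)\le CN^{-r/2}(\log N)^r=O(N^{-1-c})$.

On $\mathcal G$, the matrix $T'$ is regular by Lemma 1, and the resolvent identity gives
$$JSV=J_{T'}SU,\qquad(I+T'J)^{-1}=I-SVS^\top J/N=O(1).$$
Since $\mathcal G$ is nonempty, $T$ lies in a fixed compact set of regular matrices. Moreover, $J_{T'}=J_T+O(1/\log N)$ on $\mathcal G$.

Exchangeability of $S_1,\dots,S_t$ gives
$$\mathbb P(\mathcal E)I=\mathbb E[\mathbf 1_{\mathcal E}X_tV]=\tfrac tN\,\mathbb E[\mathbf 1_{\mathcal E}S^\top JSV]-\lambda\,\mathbb E[\mathbf 1_{\mathcal E}V].$$
Test this identity between two unit vectors, and use (6) to make four replacements.

- Replacing $\mathcal E$ by $\mathcal G$ costs $O(\sqrt N\,\mathbb P(\mathcal E\setminus\mathcal G)^{1/2})=O(N^{-c})$.
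- Replacing $JSV$ by $J_TSU$ costs $O(\mathbb P(\mathcal E')/\log N)$.
- Replacing $V=U-US^\top J_{T'}SU/N$ by $U$ in the last term costs $O(1/N)$.
- Replacing $\mathcal G$ by $\mathcal E'$ costs $O(N^{-1/8})$.

Divide by $\mathbb P(\mathcal E')$ and use independence. With $\bar U=\mathbb E[U\mid\mathcal E']$ and $D=\Lambda(J_T)-\lambda I$, we obtain $D\bar U=I+o(1)$ in norm.

Here $0\prec\bar U\preceq2I/\varepsilon$, and $D\bar U$ is similar to $\bar U^{1/2}D\bar U^{1/2}$. Hence $D\succ0$, $D^{-1}=\bar U+o(1)$ and $\mathcal T(D^{-1})=T+o(1)$. For a small fixed $\eta>0$ we have $J_{T+\eta I}\succeq J_T-\varepsilon I/2$. Thus $(\lambda-\varepsilon/2,\,T+\eta I)$ is admissible for large $N$. This contradicts $\lambda-\varepsilon/2>\lambda_N(J)$. ∎

**Remark 1.** Variational formulas for spectral edges go back to Lehner (1999). Parmaksiz and van Handel (2025) treat free operators of Wishart type. Montanari and Saeed (2026) treat indefinite block Wishart matrices built from isotropic rows with Hanson–Wright concentration. Here the rows of $S$ are correlated, have nonzero means, and may have only finitely many moments. Adding the samples one at a time while controlling a resolvent potential is the method of Batson, Spielman and Srivastava (2012), Srivastava and Vershynin (2013), and Chafaï and Tikhomirov (2018). Steps 2 and 3 adapt that method to indefinite summands.

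## 4 The limit of the model-free SDP

### 4.1 Problem reformulation

**Assumption 2.**

(i) $x_0$ has mean zero and the stationary covariance of the loop with $\bar u=0$.

(ii) Either $\sigma=0$ or $\max_k|\bar u_k|\to0$.

(iii) Either the experiment is probed or $\bar u=0$.

If $(A,B)$ is controllable, a sufficiently rich sum of sinusoids with amplitude $K^{-1/4}$ gives a probed experiment satisfying (ii).

Let $\Sigma_\xi\succ0$ be the stationary covariance of $\xi_k$ when $\bar u=0$. Let $\Psi(\omega)$ be the real part of the stationary spectral density of $\operatorname{col}(x_k,u_k,x_{k+1})$. Explicitly,
$$\Psi=\operatorname{Re}\big[Y(\Sigma_d\oplus\Sigma_\xi)Y^*\big],\qquad Y=\operatorname{col}\big(Y_x,\ L_bY_x+[I\ 0],\ e^{i\omega}Y_x\big),$$
where $Y_x=(e^{i\omega}I-A_b)^{-1}[B\ I]$. Note that $\Pi\Psi(\omega)\Pi^\top=\Sigma_\xi$ for all $\omega$. Put $\nu=n+\operatorname{rank}\Sigma_d$.

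**Definition 2.** Given $\gamma\ge0$, a matrix $J$ satisfies the *noise condition* if some regular $T$ has
$$\operatorname{Tr}(J_T\Psi(\omega))>0\ \text{ for all }\omega,\qquad\mathcal F(T):=\gamma\int\frac{\Psi}{\operatorname{Tr}(J_T\Psi)}\preceq T .$$

In that case, Lemma 1 shows that the iterates of $\mathcal F$ starting from $0$ increase to a fixed point $T(J)$, which lies below every such $T$. Define
$$\tau(J)=\gamma\int\frac1{\operatorname{Tr}(J_{T(J)}\Psi)},\qquad\text{so that}\qquad\Pi\,T(J)\,\Pi^\top=\tau(J)\Sigma_\xi .\tag{12}$$

**Problem 2 (Limit problem).** Maximize $\operatorname{Tr}P$ over the closure of the set of $(F,P)$ such that:

- $F\succeq P\oplus0$ and $F_{22}\succeq\delta I$;
- $J=J(F,P)$ satisfies the noise condition;
- if the experiment is probed, (3) holds with $\Omega=\tau(J)\Sigma_\xi$.

Let $\mathcal M=\ker\Pi$ for a probed experiment, and let $\mathcal M=\{0\}$ when $\bar u=0$. Let $\lambda_\infty(J)$ be the supremum of the $\lambda$ for which, with some regular $T$, the matrix $H=J_T-\lambda I$ satisfies
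$$\operatorname{Tr}(H\Psi)>0\ \text{ for all }\omega,\qquad\gamma\int\frac\Psi{\operatorname{Tr}(H\Psi)}\preceq T,\qquad H\succeq0\text{ on }\mathcal M .\tag{13}$$

**Lemma 4.** Under Assumptions 1 and 2, if $K/N\to\gamma<\infty$, then $\lambda_N(J)\to\lambda_\infty(J)$. Without Assumption 2(iii), $\limsup\lambda_N(J)$ is still at most the value obtained with $\mathcal M=\{0\}$.

*Proof.* By Assumption 2(i) and (ii), the covariance of each $\zeta_k$ tends to its stationary value, uniformly in $k$. Hence $\tilde\Lambda(H)$ differs by $o(\|H\|)$ in norm from the Toeplitz matrix with symbol $\operatorname{Tr}(H\Psi)$. Also $\Lambda(H)=\tilde\Lambda(H)+\bar S^\top H\bar S$.

We use two classical facts about Toeplitz matrices $\mathsf T_K(f)$ with continuous real symbols (Gray, 2006). Their eigenvalues lie between the extreme values of $f$ and are asymptotically distributed as $f(\omega)$. In addition, $K^{-1}\operatorname{Tr}[\mathsf T_K(f)\mathsf T_K(g)^{-1}]\to\int f/g$ when $g>0$.

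Suppose that $H_N\to H$ and $\Lambda(H_N)\succeq\varepsilon\Gamma$. Since $\bar S$ has rank at most $p$, the first fact gives $\operatorname{Tr}(H\Psi)\ge\varepsilon\operatorname{Tr}\Psi>0$. For every symmetric $H'$,
$$\operatorname{Tr}\big[H'\mathcal T(\Lambda(H_N)^{-1})\big]=\tfrac1N\operatorname{Tr}\big[\Lambda(H')\Lambda(H_N)^{-1}\big].$$
The mean part of $\Lambda(H')$ contributes at most $p\|H'\|/(\varepsilon N)$, because $\bar S^\top\bar S\preceq\Gamma$. The inverses of $\Lambda(H_N)$ and $\tilde\Lambda(H_N)$ differ by a bounded matrix of rank at most $p$. The second fact therefore gives
$$\mathcal T(\Lambda(H_N)^{-1})\to\gamma\int\Psi/\operatorname{Tr}(H\Psi).\tag{14}$$
In a probed experiment, the vector $y=\bar Z^\dagger z$ has $|y|\to0$ and $\bar Sy=\operatorname{col}(z,\Theta z)$. Testing $\Lambda(H_N)\succeq0$ on $y$ shows that $H\succeq0$ on $\ker\Pi$.

Apply these conclusions to (7), along a subsequence on which $\lambda_N(J)$ tends to its upper limit and $\lambda$ and $T_1$ converge. This gives $\limsup\lambda_N\le\lambda_\infty$, together with the last claim of the lemma.

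Conversely, let $(\lambda,T)$ satisfy (13). Then $\Lambda(H)\succeq0$ for large $N$, so (14) applies to $H+\varepsilon I$. Choose $\eta>0$ with $J_{T+\eta I}\succeq J_T-\varepsilon I$. Then $(\lambda-2\varepsilon,\,T+\eta I)$ is admissible for large $N$. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $K/N\to\gamma\in[0,\nu)$. Suppose that the optimal set of Problem 2 is nonempty and bounded, which is always true for a probed experiment. Then Problem 1 has an optimal point with high probability. The largest distance from an optimal point of Problem 1 to the optimal set of Problem 2 tends to zero in probability.

*Proof.* By Proposition 1 and Lemma 4, $\hat\lambda_N(J)\to\lambda_\infty(J)$ in probability. Thus $\lambda_\infty$ is concave, nondecreasing and positively homogeneous. By concavity, the convergence is uniform on compact sets (Andersen & Gill, 1982, Theorem II.1).

We first show that $\lambda_\infty(J)>0$ for $J\succ0$. It suffices to do so for one such $J$. Let $\Pi_\nu$ map $\operatorname{col}(x,u,x')$ to the $\nu$ nondegenerate, normalized coordinates of $(u-L_bx,\ x'-\Theta z)$, so that $\Pi_\nu\Psi\Pi_\nu^\top=I_\nu$. Take $J=I+\Pi_\nu^\top\Pi_\nu$ and $T=t\int\Psi$. Then $J_T\succ0$ and
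$$J_T\succeq\Pi_\nu^\top\Pi_\nu/(1+t),\qquad\text{so}\qquad\operatorname{Tr}(J_T\Psi)\ge\nu/(1+t).$$
Choose $t$ with $\gamma(1+t)<\nu t$. Then (13) holds for some $\lambda>0$.

Write $\theta=(F,P)$ and $g(\theta)=\lambda_\infty(J(\theta))$. Let $\mathcal X$ be the convex set defined by $F\succeq P\oplus0$ and $F_{22}\succeq\delta I$. The point $\theta_0=((Q/2)\oplus\delta I,\ Q/2)$ lies in $\mathcal X$ and has $g(\theta_0)>0$.

By (12) and Lemma 2(i), the last two conditions of Problem 2 hold when $g>0$, and they imply $g\ge0$. Hence the feasible set of Problem 2 is $\mathcal X\cap\{g\ge0\}$. In a probed experiment, Lemma 2 gives
$$P\preceq P^0,\qquad P\oplus0\preceq F\preceq W+\alpha\Theta^\top P\Theta$$
on this set. The superlevel sets of the objective are then compact.

Let $\theta^*$ be optimal for Problem 2, with value $v$, and fix $\varepsilon>0$. For small $s>0$, the point $\theta_s=(1-s)\theta^*+s\theta_0$ is feasible for Problem 1 with high probability. The points of $\mathcal X$ at distance exactly $\varepsilon$ from the optimal set form a compact set, on which $\min\{g,\operatorname{Tr}P-v\}\le-c$. So, for $s$ small and with high probability, none of them is both feasible for Problem 1 and as good as $\theta_s$.

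By convexity, all feasible points that are as good as $\theta_s$ lie within distance $\varepsilon$ of the optimal set. They form a nonempty compact set, which proves the theorem. ∎

**Remark 2.** Multiplying $\Sigma$ and $\Sigma_d$ by the same positive constant changes neither $T(J)$ nor $\tau(J)\Sigma_\xi$. The limit is thus the same for arbitrarily small noise. The multiplicative noise enters only through $\Sigma_\xi$, and the term $\sigma\Theta_1^\top P\Theta_1$ of (2) is absent.

### 4.2 Consistency analysis

Let $\Psi_x$ and $\Psi_u$ be the state and input blocks of $\Psi$, and put
$$h_0(\omega)=\operatorname{Tr}\big[(Q-(1-\alpha)P^0)\Psi_x(\omega)\big]+\operatorname{Tr}\big[R\Psi_u(\omega)\big].$$
This equals $\operatorname{Tr}(J\Psi(\omega))$ at $J=J(P^0\oplus0,P^0)$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, the experiment is probed, and $K/N\to\gamma$. All limits of estimates below are in probability.

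(i) Let $\gamma=0$ and $\delta=0$. Then $\hat P\to P^0$ if and only if $\min h_0\ge0$.

(ii) Let $\gamma=0$ and $\min h_0>0$. For every sufficiently small $\delta>0$, $\hat L\to L^0$.

(iii) Let $\delta=0$ and $\min h_0>0$. For every sufficiently small $\gamma$, $\hat P\to P(\tau_*\Sigma_\xi)$, where
$$\tau_*=\gamma\int\frac1{h_0}+O(\gamma^2).$$

*Proof.* For $\gamma=0$ we have $T(J)=0$. The feasible set in $\mathcal X$ is then given by $\operatorname{Tr}(J\Psi)\ge0$ and by (3) with $\Omega=0$. Every feasible $P$ satisfies $P\preceq P^0$. For $\delta=0$, the matrix $P^0$ is feasible exactly when $\min h_0\ge0$. Theorem 1 gives (i).

For (ii), take $P=P^0$ and $F=(P^0\oplus0)+\delta[-L^0\ I]^\top[-L^0\ I]$. This point is feasible for small $\delta$. Hence every optimal point has $P=P^0$, and it has $L=L^0$ by Lemma 2(ii).

For (iii), we may take $F=P\oplus0$. Apply the implicit function theorem to $T=\mathcal F(T)$ at $(P,\gamma,T)=(P^0,0,0)$. For $P$ near $P^0$ and small $\gamma$, the noise condition holds. By local uniqueness, the solution found is $T(J)$. Thus $\tau$ is a smooth function of $(P,\gamma)$, with
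$$\tau=\gamma\int1/\operatorname{Tr}(J\Psi)+O(\gamma^2),$$
and its Lipschitz constant in $P$ is $O(\gamma)$.

The stabilizing Riccati solution $P_\tau=P(\tau\Sigma_\xi)$ is smooth in $\tau$. So the map $\tau\mapsto\tau(J(P_\tau\oplus0,P_\tau))$ is a contraction near zero. Its fixed point $\tau_*$ has the stated expansion, and $P_{\tau_*}$ is feasible.

Let $P$ be optimal. From $P\preceq P^0$ and $\operatorname{Tr}P\ge\operatorname{Tr}P_{\tau_*}$, we get $P=P^0+O(\gamma)$. With $\tau=\tau(J(P\oplus0,P))$, Lemma 2 gives $P\preceq P_\tau$. Hence
$$\|P_\tau-P\|\le\operatorname{Tr}(P_\tau-P)\le\operatorname{Tr}(P_\tau-P_{\tau_*}).$$
It follows that
$$\|P-P_{\tau_*}\|\le C|\tau-\tau_*|\le C\gamma\|P-P_{\tau_*}\|.$$
For small $\gamma$ this forces $P=P_{\tau_*}$. ∎

**Theorem 3.** Suppose that Assumption 1 holds, the experiment is probed, $A\ne0$, and $K/N\to\gamma<\infty$. If $\hat P\to P^*$ in probability, then
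$$\gamma=0\qquad\text{and}\qquad\sigma(A_1+B_1L^0)=0 .\tag{15}$$
If Assumption 2 also holds and $\delta=0$, then $\hat P\to P^*$ in probability if and only if (15) holds and $\min h_0\ge0$.

*Proof.* Suppose that $\hat P\to P^*$, and let $J=J(P^*\oplus0,P^*)$. For every $\varepsilon>0$, we have $G_N(J+\varepsilon I)\succeq0$ with high probability. Proposition 1, applied to $J$ and to $-I$, gives $\liminf\lambda_N(J)\ge0$. So there are admissible pairs $(-\varepsilon_N,T_N)$ with $\varepsilon_N\downarrow0$.

Put $H_N=J_{T_N}+\varepsilon_NI$. Then $H_N\preceq CI$ and $\Lambda(H_N)\succ0$. Testing on $y=\bar Z^\dagger z$ gives $J_{T_N}\succeq-o(1)I$ on $\ker\Pi$. Moreover, $T_N\succeq2T_N'$, where $T_N'=c\,\mathcal T(\Gamma^{-1})$ is bounded.

The matrix $\Gamma$ is a bounded matrix plus one of rank at most $p$. Hence
$$\Pi T_N'\Pi^\top=\frac cN\sum_k(\Gamma^{-1})_{kk}\operatorname{Cov}(\xi_k)\succeq c'\,\frac{K-p}N\,\Sigma .$$
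Let $T'$ be a limit point of $T_N'$. It is regular, and $J_{T'}\succeq0$ on $\ker\Pi$. Also $\Omega=\Pi T'\Pi^\top\succeq c'\gamma\Sigma$. Lemma 2 now gives
$$P^*\preceq P(\Omega)\preceq P^0\preceq P^*.$$
Parts (iii) and (iv) of that lemma yield (15). The equivalence follows from Theorem 2(i) and Lemma 2(iv). ∎

**Remark 3.** The proof of Theorem 4 in Guo et al. (2025) asserts that $\hat F$ converges to the optimal Q-function parameter. That would imply $\hat P\to P^*$, so the assertion fails for the experiments of Theorem 3 whenever (15) fails. Two effects are responsible.

First, their expectation identity places the multiplicative-noise term in every entry of the $K\times K$ Gram matrix. Since $\mathbb E\xi_j^\top P\xi_k=0$ for $j\ne k$, the term occurs only on the diagonal. A test vector spread over many time steps averages it away.

Second, when $K$ is comparable to $N$, the test vector can align with the realized noise. This acts as the cooperative input $e$ in (3).

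## 5 Phase transition for scalar systems

Let $n=m=1$, $0<|A|<1$, $L_b=0$ and $\Sigma_d=0$, so that $\nu=1$. For $0\le\gamma<1$, define $\kappa=\kappa(\gamma)\in(0,1]$ and $\bar P_\gamma$ by
$$\gamma=\frac{(1-\kappa)^2}{1+\kappa^2},\qquad\bar P_\gamma=\frac Q{1-\alpha\kappa^2}.$$
The function
$$f(\kappa)=\kappa+\frac{B^2Q}R\cdot\frac{\alpha\kappa^2(1+\kappa)}{(1-\alpha\kappa^2)(1+\kappa^2)}$$
is strictly increasing, with $f(0)=0$ and $f(1)\ge1$. Let $\kappa_c$ solve $f(\kappa_c)=A^2$, and let $\gamma_c\in(0,1)$ be the corresponding ratio. For $0<a<b$, put
$$\varphi(t)=\frac{tb}{1+tb}-\frac{ta}{1-ta},\qquad0\le t<1/a .$$

**Theorem 4.** In this scalar setting, suppose that Assumptions 1 and 2 hold, the experiment is probed, and $K/N\to\gamma$. Statements about $\hat P$ refer to $\delta=0$, and limits of estimates are in probability.

(i) Let $0\le\gamma<\gamma_c$. Then $\hat P$ converges to the unique $P\in(Q,\bar P_\gamma)$ satisfying
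$$P=Q+\frac{A^2}{1/b+B^2/R+(1+A^2)t},\tag{16}$$
where $a=P-Q$, $b=\alpha P$, and $t$ is the least root of $\varphi(t)=\gamma$. As $\delta\downarrow0$, the optimal gains of Problem 2 converge to $L_\gamma/(1+\chi)$, where
$$L_\gamma=-\frac{AB\beta}{R+B^2\beta},\qquad\beta=\frac1{1/b+(1+A^2)t},\qquad\chi=\frac{(1+A^2)a^2t}{A^2(1-ta)^2\varphi'(t)} .$$

(ii) Let $\gamma_c\le\gamma<1$. Then $\hat P\to\bar P_\gamma$, which does not depend on $A,B,A_1,B_1$ or $R$. If $\gamma>\gamma_c$, then $\hat L\to0$ for every sufficiently small $\delta>0$.

(iii) Let $1\le\gamma\le\infty$. Then $\hat P\to Q$.

*Proof.* **Step 1: The noise condition.** Here
$$\Psi(\omega)=\Psi_x(\omega)\begin{bmatrix}1&0&\cos\omega\\0&0&0\\\cos\omega&0&1\end{bmatrix}.$$
For a general point, put $a=F_{11}-Q$ and $b=\alpha P$, and suppose that $a>0$. If $T=t\operatorname{diag}(1,0,1)$, then
$$\operatorname{Tr}(J_T\Psi)=\Psi_x\cdot\Big(\frac b{1+tb}-\frac a{1-ta}\Big).$$
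The factor $\Psi_x$ cancels in $\mathcal F$, and $\int\cos\omega=0$. So the iterates of $\mathcal F$ keep this form. The noise condition therefore holds exactly when $a<b$ and $\varphi(t)=\gamma$ has a root. For the least root $t$, we have $\Omega=(1+A^2)t$.

The function $\varphi$ is strictly concave, with maximum $(\sqrt b-\sqrt a)^2/(a+b)$. For $\gamma>0$ the noise condition is thus
$$a\le\kappa^2b .\tag{17}$$
For $\gamma=0$, (17) is its closure. When equality holds in (17), $ta=\kappa(1-\kappa)/(1+\kappa)$.

**Step 2: The value.** Let $\delta=0$ and $F=P\oplus0$. The point $P=Q$ is feasible, since $J\succeq0$. For $P>Q$, (17) means $P\le\bar P_\gamma$, and (3) means
$$\ell(P):=\frac ab+\frac{aB^2}R+(1+A^2)ta\le A^2 .$$
The ratio $a/b$ increases with $P$. The product $tb$ depends only on $a/b$ and $\gamma$, and it is nondecreasing in $a/b$. Hence $\ell$ is continuous and strictly increasing, with $\ell(Q+)=0$. Direct substitution gives
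$$\ell(\bar P_\gamma)-A^2=\frac{1+\kappa^2}{1+\kappa}\big(f(\kappa)-A^2\big).$$
So the optimum is the root of $\ell(P)=A^2$ when $\gamma<\gamma_c$, and it is $\bar P_\gamma$ otherwise. Theorem 1 gives the limits of $\hat P$ in (i) and (ii).

For (iii), fix $P>Q$, and choose $\gamma'<1$ with $\bar P_{\gamma'}<P$. Keep only the first $\lfloor\gamma'N\rfloor$ time steps, which yields a principal submatrix of the LMI. By Proposition 1, the last claim of Lemma 4, and (17), this submatrix rules out $P$ with high probability. Since $Q$ is always feasible, convexity gives $Q\le\hat P<P$.

**Step 3: The gain.** If $\gamma>\gamma_c$, inequality (3) is strict at $P=\bar P_\gamma$, $F=\bar P_\gamma\oplus0$. Hence $(\bar P_\gamma\oplus\delta,\bar P_\gamma)$ is feasible for small $\delta$. Since $F_{11}\ge P+\delta L^2$, (17) forces every optimal point to have $L=0$. Theorem 1 gives $\hat L\to0$.

Let $\gamma<\gamma_c$, and let $P_\gamma$ solve (16). By monotonicity, we may take $F=(P\oplus0)+\delta[-L\ 1]^\top[-L\ 1]$ without changing $(P,L)$. Let $\psi(P,y)$ be the right side of (16) minus $P$, with $t$ evaluated at $a=P-Q+y$. Minimizing over $u$ and $e$ turns (3) into
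$$\psi(P,\delta L^2)\ge\delta(1+O(\delta))\Big(L+\frac{AB\beta}{R+B^2\beta}\Big)^2,\tag{18}$$
with $\beta$ evaluated at the same point.

The function $\psi$ is nonincreasing in $y$. It is smooth near $(P_\gamma,0)$, because $\varphi'(t)>0$ there. At that point $\psi=0$ and $\partial_P\psi=-a\ell'/A^2<0$. Since $\partial t/\partial a=t/((1-ta)^2\varphi'(t))$, we also have $\partial_y\psi=-\chi$.

Taking $L=0$ in (18) shows that the optimal $P$ is $P_\gamma-O(\delta)$. Then (18) shows that the optimal gains are bounded. For bounded $L$, the largest feasible $P$ is
$$P_\gamma-\frac\delta{|\partial_P\psi|}\big[(L-L_\gamma)^2+\chi L^2\big]+O(\delta^2).$$
The bracket has the unique minimizer $L_\gamma/(1+\chi)$. ∎

**Remark 4.** The threshold $\kappa^2$ in (17) coincides with the lower edge of Wachter's (1980) law for the generalized eigenvalues of two independent Wishart matrices. The transition at $\gamma_c$ resembles that of Baik, Ben Arous and Péché (2005). Below $\gamma_c$ the active constraint carries information about the plant. Above $\gamma_c$ it comes from the noise alone.

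## 6 Numerical example

Take $A^2=\alpha=0.8$ with $A>0$, and $B=Q=R=1$. Let $A_1=0.1$, $B_1=0$, and $v_k=\pm1$ with equal probability. The true solution is $P^*\approx1.440$, with gain approximately $-0.479$.

Since $f(1/2)=0.8$, the critical ratio is exactly $\gamma_c=1/5$. The following values are computed from Theorem 4; they are not simulation results. The gains are the limits for a small margin.

| $\gamma$ | 0 | 0.102 | 0.158 | 0.2 | 0.4 | $\ge1$ |
|---|---|---|---|---|---|---|
| limit of $\hat P$ | 1.426 | 1.350 | 1.298 | 1.250 | 1.098 | 1 |
| limit gain | −0.477 | −0.327 | −0.188 | – | 0 | – |

With ten times as many rollouts as time steps, about a third of the gain is lost. With four times as many, the limiting gain is zero. Both statements hold however small the additive noise is.

## 7 Conclusions

For probed, asymptotically stationary experiments with $K/N\to\gamma<\nu$, the rollout-averaged SDP converges to a risk-seeking design for the plant without multiplicative noise, subject to one further constraint generated by the noise. This yields an exact consistency criterion and, for stable scalar plants under open-loop probing, a closed-form phase diagram.

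The results concern convergence in probability and provide no finite-sample rates. For nonstationary experiments, only the deterministic equivalent and the necessary conditions for consistency have been obtained. The range $\gamma\ge\nu$ has been solved only in the scalar case.
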